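# RECONSTRUCTING TIMED ONCOGENETIC TREES WHEN THE ERRORS ARE LOCALLY DEPENDENT

Claude

*Autonomous unpublished manuscript*

The Reconstruction Theorem of Szabo and Boucher recovers a non-skewed oncogenetic tree when the observation errors are independent, have common rates, and include few false positives. We remove these four requirements for timed trees that branch sufficiently and whose observation time has infinite support. Each error may depend on up to $D$ others. The rates, the pattern and the strength of the dependence are unknown. The errors must be independent of the tumor and must leave a positive probability that no measurement fails. We show that the tree is reconstructed exactly if at least $8D+5$ alterations lie outside its largest branch. This number is optimal up to a constant factor, and the corresponding statement for untimed trees is false already for $D=1$. We also give a sample size bound.

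Keywords: Oncogenesis, correlated errors, skewness, identifiability, total positivity.

## 1. INTRODUCTION

Desper *et al.* (1999) proposed to describe the order of genetic alterations in a cancer by a rooted tree. They showed how to recover the tree from error-free data, provided that it is not "skewed". Szabo and Boucher (2002, 2008) extended this result to data with errors. Their Reconstruction Theorem assumes that the tree is not skewed and that the alterations are measured independently, with common false positive and false negative rates satisfying
$$\varepsilon_++\varepsilon_-<1,\qquad \varepsilon_+<p_{\min}^{1/2}(1-\varepsilon_+-\varepsilon_-).$$
Here $p_{\min}$ is the probability of the rarest alteration. The 2002 paper also allows nearly equal false negative rates.

The later work known to us keeps the errors independent. The guarantee of Olde Loohuis *et al.* (2014) for untimed trees has the same bound on $\varepsilon_+$. Gerstung *et al.* (2009) added independent errors to the timed model of Beerenwinkel and Sullivant (2009) and fitted it by maximum likelihood. Katiyar *et al.* (2020) and Casanellas *et al.* (2021) allowed each variable of a Markov tree its own unknown error rates, and recovered the tree up to exchanges of leaves with their neighbors. Their results do not apply to timed trees, where the unobserved age of the tumor couples all the alterations. In a related model, Labouriau (2026) notes that even independent errors destroy the conditional independences from which the tree is read.

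Both independence and non-skewness are serious restrictions. A single artifact can affect both arms of a chromosome, and it then produces the kind of association that is taken as evidence for an edge. Moreover, with an exponential observation time, every tree other than a path is skewed (Lemma 0).

In this paper we prove a reconstruction theorem for timed trees, skewed or not, in which each error may depend on $D$ others and the error rates are unequal and not necessarily small. We require an observation time with infinite support and $8D+5$ alterations outside the largest branch, and we use joint frequencies of up to $8D+5$ alterations. The result therefore does not contain the earlier theorem, which uses only pairs and also covers untimed and small trees. Theorem 2 shows that restrictions on the time and on the shape are unavoidable once the errors are dependent.

Our tools are classical. The use of further measurements as instruments is standard in misclassification problems (Hu, 2008), and our ordering test is related to the moment equations of latent class analysis (Lazarsfeld and Henry, 1968). The counting of sign changes comes from the theory of total positivity (Karlin, 1968).

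## 2. DEFINITIONS AND BASIC RESULTS

### 2.1. Description of the Data

We identify the alterations $M_1,\dots,M_n$ with the elements of $V=\{1,\dots,n\}$, and the root $M_0$ with $0$. Let $X_i$ indicate that alteration $i$ is present in a tumor, and let $Y_i$ indicate that it is recorded. The data are $N$ independent copies of $(Y_1,\dots,Y_n)$. For $A\subseteq V$ we write
$$Y_A=\prod_{i\in A}Y_i,\qquad p_A^*=\mathbb E Y_A,\qquad p_i=\mathbb E X_i .$$
A *function on $A$* is a function of $(X_i)_{i\in A}$.

### 2.2. The Oncogenetic Tree Model

Let $T$ be a tree on $\{0\}\cup V$ rooted at $0$, and let $\mathrm{pa}(i)$ be the parent of $i$. Ancestors and descendants are strict, except that the least common ancestor of two vertices may be one of them. The *subtree* of a vertex consists of the vertex and its descendants. A *branch* is the subtree of a child of the root. Two distinct alterations are *incomparable* if neither is an ancestor of the other.

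**Definition 1.** A *timed oncogenetic tree* has rates $\lambda_i\in(0,\infty)$ and an observation-time distribution $\varphi$ on $[0,\infty)$. Draw $S_0\sim\varphi$ and $W_i\sim\mathrm{Exp}(\lambda_i)$ independently, and put
$$S_i=\max(S_{\mathrm{pa}(i)}-W_i,\,0),\qquad X_i=\mathbf 1\{S_i>0\}.$$
In an *untimed* tree, $X_0=1$ and $X_i$ is the product of $X_{\mathrm{pa}(i)}$ and an independent Bernoulli variable with mean $\pi_i\in(0,1)$.

These are the models of Desper *et al.* (1999). Trees are timed unless we say otherwise, and we call $S_i$ the *age* of $i$. Given $S_k$, the subtrees of the children of $k$ are independent of each other and of the rest of the tree. For a descendant $i$ of $k$, the function
$$F_{ki}(s)=P(X_i=1\mid S_k=s)$$
is continuous and increases strictly from $0$ toward $1$.

A tree is *skewed* if some incomparable $i,j$ with least common ancestor $k$ satisfy
$$P(X_i=1\mid X_j=1)\ge P(X_i=1\text{ or }X_j=1\mid X_k=1).$$

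**Lemma 0.** *If $\varphi$ is exponential and some vertex has two children, then $T$ is skewed.*

*Proof.* Scale time so that $\varphi$ has rate one. Let $i,j$ be children of $k$ with $\lambda_i\ge\lambda_j$. Given $X_k=1$, the age $S_k$ is exponential with rate one. The left side minus the right side of the inequality is therefore
$$\frac{\lambda_i(2+\lambda_i+\lambda_j)}{(1+\lambda_i)(1+\lambda_i+\lambda_j)}-\frac{\lambda_i+\lambda_j}{1+\lambda_i+\lambda_j}=\frac{\lambda_i-\lambda_j}{(1+\lambda_i)(1+\lambda_i+\lambda_j)}\ge0.\qquad\square$$

#### 2.2.1. *Error model*

Each measurement has a state $\zeta_i\in\{0,1,*\}$. If $\zeta_i=*$, the measurement works and $Y_i=X_i$. Otherwise it fails and $Y_i=\zeta_i$.

**Definition 2.** The errors are *$D$-dependent* if the following conditions hold.

- The vector $\zeta$ is independent of the development of the tumor.
- With positive probability, no measurement fails.
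- There is a graph on $V$ of maximum degree at most $D$ such that $(\zeta_i)_{i\in A}$ and $(\zeta_i)_{i\in B}$ are independent whenever $A$ and $B$ are disjoint and no edge joins them.

The last condition is the usual notion of a dependency graph (Janson, 2004). We call adjacent alterations *coupled*. The graph is unknown and need not be related to $T$. The error rates of $i$ are $\varepsilon_{+i}=P(\zeta_i=1)$ and $\varepsilon_{-i}=P(\zeta_i=0)$, and we put $\gamma_i=1-\varepsilon_{+i}-\varepsilon_{-i}>0$.

The case $D=0$ gives independent errors with arbitrary rates satisfying $\varepsilon_{+i}+\varepsilon_{-i}<1$. For a dependent example, suppose that $i$ is recorded when $X_i$ plus a noise term exceeds a threshold, and that the noise is a nondegenerate Gaussian vector independent of the tumor. The errors are $D$-dependent if its covariance matrix has at most $D$ nonzero off-diagonal entries in each row.

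Put $U_i=\mathbf 1\{\zeta_i=1\}$ and $G_i=\mathbf 1\{\zeta_i=*\}$, so that $Y_i=U_i+G_iX_i$. Expanding the product gives
$$\mathbb E[Y_A\mid X]=\gamma_A\prod_{i\in A}X_i+\sum_{B\subsetneq A}c_{A,B}\prod_{i\in B}X_i,\qquad \gamma_A=\mathbb E\prod_{i\in A}G_i>0,\tag{1}$$
with constants $c_{A,B}$. By triangularity, the functions (1) with $A\subseteq R$ span all functions on $R$.

### 2.3. Basic Properties of the Ages

For an edge with rate $\lambda$, let $\nu_\lambda$ be the measure on $[0,\infty)$ with a unit atom at $0$ and density $\lambda e^{\lambda x}$ on $(0,\infty)$. If the parent has age $s$, the mean of a function $f$ of the child's age is
$$Kf(s)=e^{-\lambda s}\int_{[0,s]}f\,d\nu_\lambda .\tag{2}$$
For a finite signed measure $\mu$, Fubini's theorem gives
$$\int Kf\,d\mu=\int f\,\psi_\mu\,d\nu_\lambda,\qquad \psi_\mu(x)=\int_{[x,\infty)}e^{-\lambda s}\mu(ds).\tag{3}$$
We write $\mu K=\psi_\mu\nu_\lambda$. Thus $K$ carries functions up an edge and measures down it. We will use three facts.

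**Zeros.** If $g$ is a function on the descendants of $k$, then $\mathbb E[g\mid S_k=s]$ is an *exponential polynomial*, that is, a linear combination of terms $s^me^{-\theta s}$ with real $\theta$. This follows from Eq. (2) by induction. By Rolle's theorem, a nonzero solution of a homogeneous constant-coefficient linear differential equation of order $m$ with real characteristic roots has at most $m-1$ real zeros. In particular, a nonzero exponential polynomial has finitely many real zeros.

**Association.** We use the FKG inequality in the following form (Karlin and Rinott, 1980). If a probability density $\rho$ with respect to a product of $\sigma$-finite measures on the line satisfies $\rho(x\vee y)\rho(x\wedge y)\ge\rho(x)\rho(y)$, then bounded coordinatewise nondecreasing functions have nonnegative covariance.

With respect to $\varphi\otimes\nu_{\lambda_1}\otimes\dots\otimes\nu_{\lambda_n}$, the ages have density
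$$\prod_{i\in V}e^{-\lambda_is_{\mathrm{pa}(i)}}\mathbf 1\{s_i\le s_{\mathrm{pa}(i)}\}.$$
This density satisfies the condition, also after multiplication by a bounded function $w\ge0$ of a single age. Hence
$$\mathbb E[w]\,\mathbb E[wf_1f_2]\ge\mathbb E[wf_1]\,\mathbb E[wf_2]\tag{4}$$
whenever the bounded functions $f_1,f_2$ of the ages are both nondecreasing or both nonincreasing.

**Strict correlation.** If $\varphi$ is not a point mass, then
$$\mathrm{Cov}(X_c,X_d)\ge\mathrm{Cov}\big(F_{0c}(S_0),F_{0d}(S_0)\big)>0.\tag{5}$$
The first inequality follows from Eq. (4) for fixed $S_0$, and the second from strict monotonicity.

## 3. RECONSTRUCTION

Put $r=8D+5$. The algorithm uses two statistics. The first tests whether $i$ and $j$ can lie on one path from the root:
$$\Lambda_{ij}=\min_{|Z|\le2D}\ \min_{\alpha,\beta\in[0,1]}\ \max_A\ \big|\mathrm{Cov}(Y_iY_j-\alpha Y_i-\beta Y_j,\ Y_A)\big| .$$
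Here $Z\subseteq V$, and $A$ runs over the subsets of $V\setminus(Z\cup\{i,j\})$ with at most $r-2$ elements. The set $Z$ is a guess at the alterations coupled with $i$ or $j$.

The second statistic measures the evidence that two further distinct alterations $c,d$ provide against $j$ preceding $i$:
$$\Omega_{ji}(c,d)=\sup_{u,v\in\mathbb R}\min\big\{\mathbb E Q_{uv},\ -\mathbb E[Q_{uv}(1-Y_j)],\ -\mathbb E[Q_{uv}Y_i]\big\},$$
where
$$Q_{uv}=\frac{(Y_c-u)(Y_d-v)}{(1+|u|)(1+|v|)}.$$

---

**Reconstruction algorithm** (input: $D$ and a tolerance $\tau\ge0$)

(i) Estimate $p_A^*$ for $|A|\le r$, and use these values in $\Lambda$ and $\Omega$.

(ii) Call $i$ and $j$ *linked* if $\Lambda_{ij}\le\tau$.

(iii) *Reject* the order $(j,i)$ if more than $2D$ alterations $c$ each have more than $3D$ partners $d$ with $\Omega_{ji}(c,d)>\tau$. Draw an arrow $j\to i$ if $i$ and $j$ are linked and $(j,i)$ is not rejected.

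(iv) Start with $k=0$ and $V_0=V$.

- (a) The children of $k$ are the members of $V_k$ that receive no arrow from $V_k$.
- (b) For each child $b$, put $V_b=\{i\in V_k:b\to i\}$. Report failure unless the sets $\{b\}\cup V_b$ partition $V_k$.
- (c) Repeat with each child in place of $k$.

*Fig. 1. Reconstruction under $D$-dependent errors.*

---

Each $\Lambda_{ij}$ is the minimum of $O(n^{2D})$ linear programs in three variables. Each comparison in step (iii) is a system of polynomial inequalities of fixed size. For fixed $D$, the algorithm therefore takes polynomially many arithmetic operations. In this section we use the exact probabilities and $\tau=0$.

**Theorem 1 (Reconstruction Theorem for dependent errors).** *Let $T$ be a timed oncogenetic tree, skewed or not, whose observation-time distribution has infinite support. Let the errors be $D$-dependent.*

*(a) If at least $8D+5$ alterations lie outside a largest branch of $T$, then the algorithm returns exactly $T$.*

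*(b) If all alterations have the same rates $\varepsilon_+,\varepsilon_-$, it suffices that each alteration is incomparable with either none or at least $8D+5$ of the others. In this case step (iii) is replaced by the following rule: draw $j\to i$ if $i$ and $j$ are linked and $p_j^*>p_i^*$.*

No genericity is assumed, so equal transition rates are allowed. Any tree satisfies the shape condition in (a) after $8D+5$ alterations are added as children of the root, as passenger mutations would be. Part (b) includes paths and trees that begin with an unbranched stem.

We prove the theorem using six lemmas, assuming throughout that $\varphi$ has infinite support. The first two concern sign changes, the next two concern $\Lambda$, and the last two concern $\Omega$.

A bounded function or finite signed measure on $[0,\infty)$ has *type $m$* if $[0,\infty)$ can be partitioned into possibly empty intervals $I_m<\dots<I_0$ such that it is nonnegative on $I_0$, nonpositive on $I_1$, and so on. Choosing the intervals greedily from the right shows that a function $f$ fails to have type $m$ exactly when
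$$(-1)^qf(x_q)<0\quad(q=0,\dots,m)\quad\text{for some }x_0>\dots>x_m.\tag{6}$$
We say that $f$ has *at most $m$ sign changes* if $f$ or $-f$ has type $m$. The first lemma is the classical variation diminishing property, in the form that we need.

**Lemma 1.1.**

*(a) Multiplication by a bounded nondecreasing function turns type $m$ into type $m+1$.*

*(b) If $\mu$ has type $m$, then so do $\psi_\mu$ and $\mu K$. If also $m\ge1$ and $\psi_\mu(0)=0$, they have type $m-1$. If $\mu$ is nonzero on $(0,\infty)$, then so is $\mu K$.*

*(c) If $f$ has type $m$, then so does $Kf$. If $Kf\equiv0$, then $f=0$ almost everywhere.*

*Proof.* For (a), split the partition at the point where the multiplier changes sign.

For (b), suppose that $\psi_\mu$ satisfies (6). The measure $e^{-\lambda s}\mu(ds)$ then gives the $m+1$ intervals $[x_0,\infty),[x_1,x_0),\dots,[x_m,x_{m-1})$ masses with strict signs $-,+,-,\dots$. This is impossible for a measure of type $m$. If $\psi_\mu(0)=0$ and $\psi_\mu$ does not have type $m-1$, we reach the same contradiction by appending $x_m=0$. Finally, $\psi_\mu$ is left-continuous and determines $\mu$ on $(0,\infty)$, which gives the last claim.

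For (c), suppose that $Kf$ satisfies (6). By Eq. (2), the integrals of $f$ against $\nu_\lambda$ over $[0,x_m],(x_m,x_{m-1}],\dots,(x_1,x_0]$ have the signs of $Kf(x_m),\dots,Kf(x_0)$. Hence $f$ also satisfies (6), at suitable points. The last claim follows by differentiating $e^{\lambda s}Kf(s)$. $\square$

In particular, the distribution of every age has infinite support.

**Lemma 1.2.** *Let $R$ be a set of descendants of $k$. Let $\mathcal F$ be the space of functions $s\mapsto\mathbb E[g\mid S_k=s]$, where $g$ is a function on $R$.*

*(a) If $m\le|R|$ and $0<z_1<\dots<z_m$, there is a nonzero $f\in\mathcal F$ with $f(s)\prod_q(s-z_q)\ge0$ for all $s\ge0$.*

*(b) If $|R|\ge2$ and $z>0$, there is a nonzero $f\in\mathcal F$ with $f(0)=0$ and $f(s)(s-z)\ge0$ for all $s\ge0$.*

*Proof.* (a) We use induction on the number of descendants of $k$. For $m=0$, take $f=1$. By shrinking $R$ we may assume that $|R|=m$. Divide $R$ among the subtrees of the children of $k$, and divide the points $z_q$ into groups of the corresponding sizes. By conditional independence, the product of solutions for the groups is a solution for $R$. We may therefore assume that $R$ lies in the subtree of a single child $l$.

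Put $P(s)=\prod_q(s-z_q)$, and suppose that no suitable $f$ exists. Consider the functionals $f\mapsto P(s)f(s)$ on the finite-dimensional space $\mathcal F$, for $s>0$ with $P(s)\ne0$. Their convex hull contains zero. Otherwise a separating hyperplane would give a nonzero $f$ on which they are all nonnegative, and by continuity this $f$ would be suitable.

Hence there are distinct points $s_q>0$ with $P(s_q)\ne0$, and weights $w_q>0$, such that the finite sum $\mu=\sum_qw_qP(s_q)\delta_{s_q}$ annihilates $\mathcal F$. This measure is nonzero and has type $m$. By Eq. (3),
$$\int\mathbb E[g\mid S_l=x]\,\psi_\mu(x)\,\nu_{\lambda_l}(dx)=0\tag{7}$$
for every function $g$ on $R$.

If $l\in R$, the choice $g=1-X_l$ gives $\psi_\mu(0)=0$. So by Lemma 1.1(b), whether or not $l\in R$, the step function $\psi_\mu$ has type $|R\setminus\{l\}|$. Its jumps occur at positive points, and it is nonzero on an interval. The induction hypothesis at $l$ provides a function $g$ on $R\setminus\{l\}$ for which the integrand in Eq. (7) has constant sign and its first factor has finitely many zeros. The integral is then nonzero, a contradiction.

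(b) Apply (a) with $z_1=\epsilon<z$ and $z_2=z$. The resulting function vanishes at $\epsilon$. Normalize it in $\mathcal F$ and take a subsequential limit as $\epsilon\to0$. $\square$

**Lemma 1.3.** *If $j$ is an ancestor of $i$, then $\Lambda_{ij}=0$.*

*Proof.* Since $X_iX_j=X_i$,
$$\mathbb E[Y_iY_j\mid X]=\mathbb E[U_iU_j]+\mathbb E[G_i(U_j+G_j)]\,X_i+\mathbb E[U_iG_j]\,X_j .$$
Take $\alpha=\mathbb E[G_i(U_j+G_j)]/\gamma_i$ and $\beta=\mathbb E[U_iG_j]/\gamma_j$. Both lie in $[0,1]$, and $\mathbb E[Y_iY_j-\alpha Y_i-\beta Y_j\mid X]$ is constant. Let $Z$ consist of the alterations coupled with $i$ or $j$. Given $X$, every admissible $Y_A$ is independent of $(Y_i,Y_j)$, so all the covariances vanish. $\square$

We need the converse only when one of the two alterations is a child of their least common ancestor. This restriction keeps $r$ linear in $D$.

**Lemma 1.4.** *Let $b$ and $j$ be distinct children of $k$, each incomparable with at least $r$ alterations. If $a$ lies in the subtree of $j$, then $\Lambda_{ab}>0$.*

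*Proof.* Suppose that $\Lambda_{ab}=0$, with the minimum attained at $Z,\alpha,\beta$. Call an alteration other than $a,b$ *free* if it is outside $Z$ and is coupled with neither $a$ nor $b$. Apart from $a$ and $b$, at most $4D$ alterations are not free.

Let $h(X_a,X_b)$ be the centered conditional mean of $Y_aY_b-\alpha Y_a-\beta Y_b$ given $X$. The polynomial $h(x,y)$ is affine in each variable, and its coefficient of $xy$ is $\gamma=\gamma_{\{a,b\}}>0$. By conditional independence and Eq. (1),
$$\mathbb E[h(X_a,X_b)\,g]=0\tag{8}$$
for every function $g$ on a set of at most $r-2$ free alterations.

Let $O$ consist of the alterations that lie neither on the path from $0$ to $k$ nor in the subtrees of $b$ and $j$.

*Claim.* Let $\Psi$ be a function on the subtrees of $b$ and $j$, and let $R\subseteq O$. If $H(s)=\mathbb E[\Psi\mid S_k=s]$ is nonzero and has at most $|R|$ sign changes, then $\mathbb E[\Psi g]\ne0$ for some function $g$ on $R$.

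To prove the claim, list the path upward as $k=k_0,k_1,\dots,k_m=0$. Let $R_q$ consist of the members of $R$ whose nearest ancestor on the path is $k_q$, and put $H_0=H$. Suppose that $H_q$ is a nonzero exponential polynomial with at most $|R_q|+\dots+|R_m|$ sign changes. Select $|R_q|$ of them, or all of them if there are fewer.

Lemma 1.2 gives a function $g_q$ on $R_q$ whose conditional mean $f_q$ given $S_{k_q}$ is nonzero and changes sign exactly at the selected points. Then $H_qf_q$ is nonzero and has at most $|R_{q+1}|+\dots+|R_m|$ sign changes. For $q<m$, Lemma 1.1(c) shows that the same holds for $H_{q+1}=K(H_qf_q)$, where $K$ belongs to the edge into $k_q$.

At the root, $H_mf_m$ has constant sign and finitely many zeros. By conditional independence, and because $\varphi$ has infinite support,
$$\mathbb E[\Psi g_0\cdots g_m]=\int H_mf_m\,d\varphi\ne0.$$
This proves the claim.

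*Case 1: $b$ has two free descendants $d_1,d_2$.* The measure $\mu(ds)=h(F_{ka}(s),1)\,P(S_k\in ds)$ has at most one sign change. So does $\psi_\mu$, taken for the edge into $b$.

There is a function $g$ on $\{d_1,d_2\}$ such that $f(x)=\mathbb E[g\mid S_b=x]$ is nonzero, $f(0)=0$, and $f\psi_\mu$ has constant sign. Indeed, take $g=X_{d_1}$ if $\psi_\mu$ has constant sign on $(0,\infty)$, and use Lemma 1.2(b) otherwise. Since $f(0)=0$, the function $g$ vanishes when $X_b=0$. Equations (8) and (3) give
$$0=\mathbb E[h(X_a,1)\,g]=\int f\psi_\mu\,d\nu_{\lambda_b}.$$
Thus $\psi_\mu=0$ almost everywhere, and $\mu$ vanishes on $(0,\infty)$. As $S_k$ has infinite support, $h(\cdot,1)\equiv0$. Consequently $h(x,y)=(1-y)h(x,0)$, where $h(\cdot,0)$ is not constant.

Since $r>4D+1$, some free $d$ is incomparable with $b$. If $d\in O$, the claim contradicts Eq. (8), because $e^{-\lambda_bs}h(F_{ka}(s),0)$ is nonzero and has at most one sign change.

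Otherwise $d$ lies in the subtree of $j$. Equation (8) with $g=1$ and $g=X_d$ gives $\mathrm{Cov}(X_a,X_d\mid X_b=0)=0$. But given $X_b=0$, the vertex $k$ and the subtree of $j$ form a timed tree whose observation-time distribution is proportional to $e^{-\lambda_bs}P(S_k\in ds)$. This contradicts Eq. (5).

*Case 2: $b$ has at most one free descendant.* Let $\ell\le4D$ be the number of non-free vertices strictly between $k$ and $a$. The alterations incomparable with $j$ are those in $O$ and those in the subtree of $b$. The number of free members of $O$ is therefore at least
$$r-2-(4D-\ell)=4D+3+\ell\ge2\ell+3.\tag{9}$$

Suppose first that some $a'$ strictly between $k$ and $a$ is free. The function $\Psi=h(X_a,X_b)(1-X_{a'})$ has conditional mean $h(0,F_{kb}(s))(1-F_{ka'}(s))$, which has at most one sign change. By the claim and Eq. (8), this mean vanishes, so $h(0,\cdot)\equiv0$. The conditional mean of $h(X_a,X_b)$ is then $F_{ka}(s)\,h(1,F_{kb}(s))$. It is nonzero and has at most one sign change, so the claim contradicts Eq. (8).

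Suppose instead that there is no such $a'$. The path from $k$ to $a$ then has $\ell+1$ edges. With $\bar F=1-F_{ka}$, the conditional mean of $h(X_a,X_b)$ has the form
$$H(s)=\gamma\bar F(s)e^{-\lambda_bs}+c_1\bar F(s)+c_2e^{-\lambda_bs}+c_3 .$$
If $H\equiv0$, letting $s\to\infty$ gives $c_3=0$, so $\bar F(s)(\gamma+c_1e^{\lambda_bs})=-c_2$ for all complex $s$. Since $\bar F$ is not constant, $c_1\ne0$. The second factor then has a complex zero, so $c_2=0$. This is impossible, because both factors are nonzero entire functions. Hence $H\not\equiv0$.

The function $\bar F$ is annihilated by the product of the $\ell+1$ operators $d/ds+\lambda_i$ along the path. So $H$ satisfies a constant-coefficient equation of order $2\ell+4$ with real characteristic roots, and it has at most $2\ell+3\le r-2$ zeros. By Eq. (9), we can apply the claim with $2\ell+3$ free members of $O$. This contradicts Eq. (8). $\square$

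We now turn to the direction of the links. Call $c,d$ a *clean pair* for $i,j$ if the four alterations are distinct, $c$ and $d$ are not coupled with each other, and neither is coupled with $i$ or $j$.

For a clean pair, put $g=(X_c-u)(X_d-v)$ and $Q=Q_{u'v'}$, where $u'=\varepsilon_{+c}+\gamma_cu$ and $v'=\varepsilon_{+d}+\gamma_dv$. Then $\mathbb E[Q\mid X]=\kappa g$ for some $\kappa>0$. For $l\in\{i,j\}$ it follows that
$$\begin{aligned}\mathbb E Q&=\kappa\,\mathbb Eg,\\ \mathbb E[QY_l]&=\kappa\big(\varepsilon_{+l}\,\mathbb Eg+\gamma_l\,\mathbb E[gX_l]\big),\\ \mathbb E[Q(1-Y_l)]&=\kappa\big(\varepsilon_{-l}\,\mathbb Eg+\gamma_l\,\mathbb E[g(1-X_l)]\big).\end{aligned}\tag{10}$$

**Lemma 1.5.** *If $j$ is an ancestor of $i$ and $c,d$ is a clean pair, then $\Omega_{ji}(c,d)\le0$.*

*Proof.* Otherwise Eq. (10) provides $u,v$ with
$$\mathbb Eg>0,\qquad\mathbb E[g(1-X_j)]<0,\qquad\mathbb E[gX_i]<0.\tag{11}$$
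If $u$ or $v$ lies outside $(0,1)$, then $g=wf$, where $w\ge0$ depends on one age and $f$ is monotone. Equation (4) and $\mathbb Eg>0$ give $\mathbb E[gX_i]\ge0$ if $f$ is nondecreasing, and $\mathbb E[g(1-X_j)]\ge0$ if it is nonincreasing. Hence $u,v\in(0,1)$. We show that each of the three remaining cases contradicts (11).

*Both $c$ and $d$ are descendants of $j$.* Then $\mathbb E[g(1-X_j)]=uv\,P(X_j=0)\ge0$.

*Exactly one of them, say $d$, is a descendant of $j$.* Let $\mu(ds)=\mathbb E[X_c-u;\,S_j\in ds]$. Given the ages on the path from $0$ to $j$, the mean of $X_c-u$ is a nondecreasing function of a single age above $j$. So $\mu$ is obtained by carrying $\varphi$ down the path and multiplying once by a nondecreasing function. By Lemma 1.1, it has type 1.

Since $-v\,\mu(\{0\})=\mathbb E[g(1-X_j)]<0$, we have $\mu(\{0\})>0$, and hence $\mu\ge0$. Thus $w=\mathbb E[X_c-u\mid S_j]\ge0$. Replacing $X_c-u$ by $w$ changes neither $\mathbb Eg$ nor $\mathbb E[gX_i]$, so Eq. (4) gives $\mathbb E[gX_i]\ge0$.

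*Neither is a descendant of $j$.* We first check that $\mu(ds)=\mathbb E[g;\,S_j\in ds]$ has type 2. Let $k$ be the least common ancestor of $c$ and $d$. If $k$ lies on the path from $0$ to $j$, the two factors of $g$ are independent given the ages on that path, and the preceding argument applies with two multiplications. Otherwise, $\mathbb E[g\mid S_k=s]$ is a product of two nondecreasing functions, so it has type 2. Carry this function up to the path, multiply it by the distribution of the age there, and carry the resulting measure down to $j$. Each step preserves type 2.

Now $\mu(\{0\})<0$ by (11), so the interval $I_2$ is empty and $\mu$ has type 1. Choose $\theta\ge0$ with $F_{ji}\le\theta$ on $I_1$ and $F_{ji}\ge\theta$ on $I_0$. Then
$$\mathbb E[gX_i]=\int(F_{ji}-\theta)\,d\mu+\theta\,\mathbb Eg\ge0.\qquad\square\tag{12}$$

**Lemma 1.6.** *If $j$ is an ancestor of $i$ and $c,d$ is a clean pair outside their branch, then $\Omega_{ij}(c,d)>0$.*

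*Proof.* Label the pair so that $c$ is not an ancestor of $d$. Write $C_{cd}=\mathrm{Cov}(X_c,X_d)$, and similarly for other pairs. These covariances are positive by Eq. (5). For $x>0$, take $u=p_c+x$ and $v=p_d-C_{cd}/x$. Then $\mathbb Eg=0$ and
$$\mathbb E[gX_j]=\mathrm{Cov}\big((X_c-p_c)(X_d-p_d),X_j\big)+\frac{C_{cd}C_{cj}}{x}-xC_{dj}.$$
This expression decreases strictly from $+\infty$ to $-\infty$. Let $x_0$ be its zero. We show that $\mathbb E[gX_i]>0$ at $x_0$.

Let $k$ be the least common ancestor of $c$ and $d$. The function $\mathbb E[g\mid S_k=s]$ has type 2. For $s>0$ it equals $(F_{kc}(s)-u)(F_{kd}(s)-v)$ if $k\ne d$, and $(F_{dc}(s)-u)(1-v)$ if $k=d$. Since $v<1$, it has at most two positive zeros. By Lemma 1.1(c), $\Gamma(s)=\mathbb E[g\mid S_0=s]$ is a nonzero exponential polynomial of type 2. The measure $\Gamma\varphi$ therefore has type 2 and is nonzero on $(0,\infty)$.

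Because $c$ and $d$ lie outside the branch of $j$, carrying $\Gamma\varphi$ down to $j$ gives $\mu(ds)=\mathbb E[g;\,S_j\in ds]$. At $x_0$ we have $\mu(\{0\})=\mathbb E[g(1-X_j)]=0$. By Lemma 1.1(b), $\mu$ is then a nonzero measure of type 1, and it has no atoms. As $F_{ji}$ is strictly increasing, the integral in Eq. (12) is strictly positive. Thus $\mathbb E[gX_i]>0$.

For $x$ slightly larger than $x_0$, we now have $\mathbb Eg=0$, $\mathbb E[g(1-X_i)]<0$ and $\mathbb E[gX_j]<0$. By Eq. (10),
$$\mathbb EQ=0,\qquad\mathbb E[Q(1-Y_i)]<0,\qquad\mathbb E[QY_j]<0.$$
Finally, increase $v$ slightly while keeping $u$ fixed. This makes $\mathbb Eg=C_{cd}+x(v-p_d)$ positive, and hence $\mathbb EQ>0$. The two strict inequalities are preserved. $\square$

**Proof of Theorem 1.** We first show that if $j$ is an ancestor of $i$, then the arrow $j\to i$ is drawn and the arrow $i\to j$ is not. The pair is linked by Lemma 1.3. In case (b) nothing more is needed, since $p_j^*-p_i^*=(1-\varepsilon_+-\varepsilon_-)(p_j-p_i)>0$.

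In case (a), let $c$ be coupled with neither $i$ nor $j$. By Lemma 1.5, $\Omega_{ji}(c,d)>0$ only if $d$ is one of the at most $3D$ alterations coupled with $c$, $i$ or $j$. At most $2D$ other choices of $c$ remain, so $(j,i)$ is not rejected.

On the other hand, at least $6D+5$ alterations outside the branch of $j$ are coupled with neither $i$ nor $j$. Each forms a clean pair with at least $5D+4$ of the others. By Lemma 1.6, $(i,j)$ is rejected.

Now suppose that $V_k$ is the set of descendants of $k$, as it is for $k=0$. A member of $V_k$ that is not a child of $k$ receives an arrow from its parent, which lies in $V_k$. Let $b$ be a child of $k$, and let $a$ be another member of $V_k$. If $a$ is a descendant of $b$, only the arrow $b\to a$ is drawn between them. Otherwise $a$ lies in the subtree of a sibling of $b$. Lemma 1.4 applies under either hypothesis of the theorem, so $a$ and $b$ are not linked.

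Step (iv) therefore finds exactly the children of $k$ and their sets of descendants. By induction, it returns $T$. $\square$

The next theorem shows that $8D+5$ cannot be replaced by $D$, and that the assumptions on time cannot be dropped, whatever algorithm is used.

**Theorem 2.**

*(a) Let $\varphi$ be exponential and $n\ge D+2$. There are two different timed trees on $n$ alterations, each with at least $D$ alterations outside a largest branch, that give the same distribution of $Y$ under suitable $D$-dependent errors.*

*(b) Let $T$ be an untimed tree with sibling leaves $a,b$ such that $\pi_b<\pi_a$. Under suitable $1$-dependent errors, $T$ gives the same distribution of $Y$ as a different untimed tree with independent errors. Both error models have common rates and no false positives. The same holds for timed trees observed at a fixed positive time, if $a,b$ are leaves attached to the root and $p_b<p_a$.*

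*Proof.* (a) Take a tree with $n-D-1$ alterations in which $1$ is the only child of the root. Let $L$ be a set of $D+1$ further leaves with fixed rates. For $J\subseteq L$, form $T_J$ by attaching the leaves in $J$ to the root and those in $L\setminus J$ to vertex $1$.

By lack of memory, $\sigma=\min(S_0,W_1)$ is independent of $S_1$, and $S_0=\sigma+S_1$. Hence the set $B_J=\{l\in J:W_l<\sigma\}$ is independent of the ages in the subtree of $1$. Given $B_J$, $S_0$ and these ages, the residual times $W_l-\sigma$ for $l\in J\setminus B_J$ are independent and exponential with rates $\lambda_l$. Such a leaf is present exactly when its residual time is less than $S_1$, as if it were a child of $1$.

The set of alterations in $T_J$ is therefore distributed as the union of the set in $T_\emptyset$ and an independent copy of $B_J$. Let $J=L$, and let $J'$ omit one element of $L$. Give $T_J$ an independent set of false positives distributed as $B_{J'}$, and give $T_{J'}$ one distributed as $B_J$. The two recorded sets have the same distribution. The errors are confined to $L$ and are absent with positive probability, so they are $D$-dependent.

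(b) Give every alteration $\varepsilon_+=0$ and $\varepsilon_-=1-\pi_a$. In $T$, let $\zeta_a=\zeta_b$, with no other dependence. In the second tree, make $b$ a child of $a$ with edge probability $\pi_b/\pi_a$, and let all errors be independent.

Let $k$ be the parent of $a$. In both models, $(Y_a,Y_b)$ is independent of the other records given $X_k$, and it vanishes if $X_k=0$. Given $X_k=1$, the means of $Y_a$, $Y_b$ and $Y_aY_b$ are $\pi_a^2$, $\pi_a\pi_b$ and $\pi_a^2\pi_b$ in both models. So the distributions agree.

At a fixed observation time, the branches of a timed tree are independent. The same calculation then applies with $p_a,p_b$ in place of $\pi_a,\pi_b$, once the rate of $b$ in the second tree is chosen to preserve $p_b$. $\square$

Part of the structure can still be recovered when Theorem 1 does not apply.

**Proposition 1.** *Let $T$ be an untimed tree, or a timed tree with $\varphi\ne\delta_0$, of any shape. Let the errors be $D$-dependent with common rates. If $a$ and $b$ each have more than $4D$ descendants, then $a$ is an ancestor of $b$ if and only if $\Lambda_{ab}=0$ and $p_a^*>p_b^*$.*

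*Proof.* The proof of Lemma 1.3 applies to these trees, and an ancestor is recorded more often than its descendants. It remains to exclude $\Lambda_{ab}=0$ for incomparable $a,b$. In that case Eq. (8) holds, and $a,b$ have free descendants $c,d$ respectively. Taking $g=X_cX_d$, $X_c$, $X_d$ and $1$ in turn gives $h(1,1)=0$, $h(1,0)=0$, $h(0,1)=0$ and $h(0,0)=0$. This contradicts $\gamma_{\{a,b\}}>0$. $\square$

## 4. SAMPLE SIZE ESTIMATION

We now use observed frequencies in place of the exact probabilities. Under the assumptions of Theorem 1(a), let $\eta>0$ be the smallest of the values $\Lambda_{ab}$ and $\Omega_{ij}(c,d)$ covered by Lemmas 1.4 and 1.6.

**Theorem 3.** *Under the assumptions of Theorem 1(a), let $0<\tau\le\eta/2$ and $0<\xi<1$. If*
$$N\ge\frac{81}{2\tau^2}\Big((8D+5)\ln n+\ln\frac2\xi\Big),$$
*then the algorithm returns $T$ with probability at least $1-\xi$.*

*Proof.* Put $\delta=\tau/9$. There are at most $n^r$ nonempty sets $A$ with $|A|\le r$. By the inequality of Hoeffding (1963), each observed frequency differs from $p_A^*$ by $\delta$ or more with probability at most $2e^{-2N\delta^2}$. So with probability at least $1-\xi$, all the deviations are less than $\delta$.

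In that event, each covariance $p^*_{A\cup B}-p_A^*p_B^*$ changes by less than $3\delta$, and each $\Lambda$ changes by less than $9\delta=\tau$. The absolute values of the coefficients of $Q_{uv}$ sum to one, so each $\Omega$ changes by at most $2\delta$. The statistics in Lemmas 1.3 and 1.5 are therefore at most $\tau$, and those in Lemmas 1.4 and 1.6 exceed $\tau$. The proof of Theorem 1(a) uses nothing else about them. $\square$

Consistency does not require knowledge of $\eta$. With $\tau=N^{-1/4}$ the failure probabilities are summable, so almost surely the output is $T$ for all large $N$.

**Corollary 1.** *Fix $D$, a distribution $\varphi$ with infinite support, a bound of at least two on the height of the tree, and a compact interval of positive transition rates. Fix also a positive lower bound on $\gamma_A$ for $|A|\le r$. Among the models of Theorem 1(a) that meet these bounds, $N=O(\log n)$ tumors suffice for reconstruction with probability at least $0.95$, and this order is necessary.*

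*Proof.* For each $Z$, the proof of Lemma 1.4 uses a single set $R$ of at most $r-2$ free alterations. This set depends only on $Z$, the shape of $T$ and the dependency graph. The proof shows that the quantity in the definition of $\Lambda_{ab}$, maximized over $A\subseteq R$ and minimized over $\alpha,\beta$, is positive.

This quantity is continuous in the distributions of $(\zeta_a,\zeta_b)$ and $(\zeta_c)_{c\in R}$, and in the rates on the paths from the root to $R\cup\{a,b\}$. These paths have finitely many possible shapes, and the parameters range over a compact set. So the quantity has a positive lower bound independent of $n$. The same argument applies to Lemma 1.6, and Theorem 3 gives the upper bound.

For the lower bound, attach $\lceil n/2\rceil$ fixed alterations to the root, and attach each remaining alteration to one of these. For large $n$ this gives $\lceil n/2\rceil^{\lfloor n/2\rfloor}$ admissible trees. There are only $2^{nN}$ possible data sets, so the success probabilities of any algorithm sum to at most $2^{nN}$ over these trees. Hence $N$ must be at least of order $\log n$. $\square$

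## 5. DISCUSSION

The random age of a tumor induces positive association between its branches, and in pairwise reconstruction this appears as skewness. With dependent errors the same association becomes useful. Alterations elsewhere in the tree carry information about the age, and so they help to separate an edge from a pair of correlated errors. Theorem 2(b) shows that this separation can be impossible when the age does not vary. It may therefore be worthwhile to keep unrelated alterations in the analysis.

Several questions remain. The smallest number that can replace $8D+5$ in Theorem 1(a) is at least $D+1$, but we have not determined it. We do not know whether joint frequencies of an order independent of $D$ suffice. Finally, the constant in Corollary 1 comes from a compactness argument, and we make no claim about performance at the sample sizes of current studies.
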